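# Limits of robust two-level preconditioning for Darcy flow with full-tensor permeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a squared logarithm, how robust a two-level preconditioner for Darcy flow can be when the permeability is a full tensor of contrast $\eta$. The mesh is uniform, the dimension is $d=2$ or $3$, and the discretization is the lowest-order Raviart–Thomas method or the multipoint flux mixed method. We consider symmetric additive preconditioners with subdomains of volume at most $H^d$, bounded overlap, and coarse dimension at most $L_\star H^{-d}$. For $H\le c$ and $1\le L_\star\le c(H/h)^{d-1}$, we construct a medium on which all of them have condition number at least $c\,\eta L_\star^{-2/(d-1)}/\log^2(H/h)$. The subdomains, the local solvers and the coarse space may depend on the medium in any way. No such bound holds for scalar or diagonal permeability. Conversely, once $L_\star\ge C$, cubic subdomains attain $C(1+\eta L_\star^{-2/(d-1)})$ on every medium. Finally, a nearly linear time solver for the planar multipoint scheme at polynomial contrast would solve all polynomially conditioned dense linear systems in nearly quadratic time.

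**Key words.** preconditioner, domain decomposition, Darcy flow, full-tensor permeability, coarse space, lower bound

**MSC codes.** 65N55, 65F08, 68Q17

## 1. Introduction

The permeability of a reservoir varies over many orders of magnitude, and a useful pressure solver should be insensitive to this contrast. Two-level Schwarz methods achieve this when the coarse space contains all local eigenvectors below a threshold [9, 11, 20]. Ye, Fu, Chung and Huang [24] developed such a method for a mixed discretization with velocity elimination. Their analysis lets the medium decide the number of eigenvectors. Their implementation fixes a number $L_\star$ per subdomain to balance the load, and even then the coarse factorization limits scalability. This raises the question of whether any two-level method can combine a small coarse space with robustness on all media.

For prescribed subdomains the answer is negative, since every permeable channel that crosses a subdomain calls for a coarse function [11]. That obstruction comes from the partition. With scalar or diagonal permeability the pressure matrix is a graph Laplacian, and subdomains that follow the channels remove the dependence on the contrast (Remark 2.1). Nearly linear time solvers are also available for such matrices and for scalar finite element problems [7, 19].

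Full tensors arise from upscaling and from layers that are not aligned with the mesh. The standard schemes then lose the maximum principle [18]. Spectral coarse spaces remain robust for anisotropic problems [9, 10, 20], but they need not be small. A recent lower bound of Ye [23] concerns the approximation error of multiscale spaces built from a limited view of the coefficient. We know of no lower bound for Darcy preconditioners that allows arbitrary subdomains and coarse spaces.

In this paper we show that, for full tensors, the obstruction survives every choice of subdomains. We work on uniform meshes with the two mixed schemes of Section 2, and we prove three results.

* **A lower bound (Theorem 4.3).** If $H\le c$ and $1\le L_\star\le c(H/h)^{d-1}$, there is a medium of contrast $\eta$ on which
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\ \ge\ \frac{c\,\eta}{L_\star^{2/(d-1)}\log^2(H/h)}$$
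for every symmetric additive preconditioner with subdomains of volume at most $H^d$, bounded overlap, and coarse dimension at most $L_\star H^{-d}$. Outside a small set of cells, this medium is scalar and takes two values. Adding intermediate levels does not restore robustness (Corollary 4.4).
* **A matching upper bound (Theorem 4.7).** For $L_\star\ge C$, a preconditioner of the form used in [24], with a different choice of the local coarse functions, attains $C(1+\eta L_\star^{-2/(d-1)})$. The contrast drops out entirely when $L_\star\ge C(H/h)^{d-1}$.
* **A reduction for arbitrary solvers (Theorem 4.8).** A dense $k\times k$ system of condition number $\gamma$ reduces to planar multipoint flux systems with $O(k^2)$ cells and contrast $O(k^2\gamma^2)$.

The mechanism is that one strongly anisotropic cell imposes an affine relation among the pressures of three channels. From such cells we build a linear circuit with many low-energy states, each of which occupies a fixed fraction of the circuit. This is a property of the discrete systems, and we make no corresponding claim for the differential operator.

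Several ideas come from other subjects. Stretching a good code along wires is the device used in [3, 15] to approach the bound of [8] for geometrically local codes. Tensor products of well-spread subspaces appear in [12], and our wire crossing is an affine version of the classical planar crossover [17]. Kyng and Zhang [14] showed that other structured systems, including trusses, are as hard as general ones.

Section 2 fixes the discretizations and the class of preconditioners. Section 3 constructs the media, Section 4 contains the analysis, and Section 5 concludes.

## 2. Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on $d\in\{2,3\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm.

### 2.1. The model problem and its mixed discretizations

Let $\Omega=(0,1)^d$ be divided into $n=h^{-d}$ cubic cells $\tau$. We consider
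$$\kappa^{-1}\boldsymbol v+\nabla p=0,\qquad \operatorname{div}\boldsymbol v=f\quad\text{in }\Omega,\qquad \boldsymbol v\cdot\boldsymbol n=0\quad\text{on }\partial\Omega .$$
A *medium of contrast $\eta$* is a cellwise constant symmetric tensor with $I\le\kappa\le\eta I$. The discrete pressure is cellwise constant, and we treat two velocity discretizations.

* **(RT)** The lowest-order Raviart–Thomas method [6].
* **(MP)** The multipoint flux mixed method [13, 22], which on this mesh is the MPFA O-method [1].

Eliminating the velocity gives $\mathsf Ap=\mathsf f$ with $\mathsf A=\mathsf B\mathsf M^{-1}\mathsf B^\intercal$, where $\mathsf M$ is the velocity mass matrix and $\mathsf B$ is the divergence matrix. We omit the common factor $h^{d-2}$.

### 2.2. Velocity elimination for full tensors

Enforce the continuity of the normal velocity and the no-flux condition by multipliers $\pi$, which we call *traces*. The velocity can then be eliminated cell by cell, and
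$$a(p):=p\cdot\mathsf Ap=\min_\pi\sum_\tau a_\tau(p,\pi).\tag{2.1}$$

For (RT) each face carries one trace. If $\pi_i^\pm$ are the traces on the two faces of $\tau$ normal to the $i$-th axis, then
$$a_\tau=g\cdot\kappa_\tau g+3\sum_{i=1}^d\frac{(\pi_i^++\pi_i^--2p_\tau)^2}{(\kappa_\tau^{-1})_{ii}},\qquad g_i=\pi_i^+-\pi_i^- .\tag{2.2}$$
The trapezoidal rule replaces the factor $3$ by $1$, which affects nothing below.

For (MP) each face $e$ carries one trace $\pi_{e,z}$ for each of its vertices $z$, and
$$a_\tau=2^{-d}\sum_{z\text{ vertex of }\tau}g_z\cdot\kappa_\tau g_z,\qquad (g_z)_i=\pm2(\pi_{e,z}-p_\tau).\tag{2.3}$$
Here $e$ is the face of $\tau$ through $z$ that is normal to the $i$-th axis, and the sign is that of its outward normal. For scalar $\kappa$, (2.3) gives $a(p)=\sum_e\kappa_e[p]_e^2$, where $[p]_e$ is the jump and $\kappa_e$ is the harmonic average. This is exactly the matrix of [24].

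Formulas (2.1)–(2.3) may be taken as the definition of $\mathsf A$. Let $E_\tau=\sum(\pi-p_\tau)^2$, summed over the traces of $\tau$. In both schemes,
$$c\,\lambda_{\min}(\kappa_\tau)E_\tau\le a_\tau\le C\,\lambda_{\max}(\kappa_\tau)E_\tau .\tag{2.4}$$
In particular, the kernel of $\mathsf A$ consists of the constants.

### 2.3. Two-level preconditioners

A preconditioner is *of type $(H,L_\star,\nu)$* if
$$\mathsf P^{-1}=\mathsf T_0+\sum_{i=1}^N\mathsf T_i\tag{2.5}$$
with symmetric positive semidefinite matrices $\mathsf T_i$ such that

1. $\operatorname{rank}\mathsf T_0\le L_\star H^{-d}$;
2. for $i\ge1$, the range of $\mathsf T_i$ is supported in a set $\omega_i$ of at most $(H/h)^d$ cells;
3. every cell lies in at most $\nu$ of the sets $\omega_i$.

The sets $\omega_i$ need not be connected, the local solvers need not be exact, and the coarse functions may be global. We put $\operatorname{cond}(\mathsf P^{-1}\mathsf A)=\lambda_+/\lambda_-$, where $\lambda_\pm$ are the extreme values of $\mathsf Ap\cdot\mathsf P^{-1}\mathsf Ap/a(p)$ over nonconstant $p$.

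**Remark 2.1.** For diagonal $\kappa$ and $h\le H<1$, Vaidya's construction [5] gives a preconditioner of type $(H,1,1)$ with condition number at most $Cn^2$, whatever the contrast. Indeed, $\mathsf A$ is then spectrally equivalent to a graph Laplacian, which a maximum spanning tree approximates within a factor $dn^2$. Deleting at most $H^{-d}$ vertices splits the tree into components of at most $(H/h)^d$ vertices. Block elimination of these components writes the tree solver in the form (2.5). A lower bound proportional to $\eta$ must therefore use the off-diagonal entries of $\kappa$.

## 3. Circuit based permeability fields

### 3.1. Patterns

Fix an odd integer $s\ge3$ and group the cells into *blocks* of $s^d$ cells. A *pattern* declares some blocks in $\Omega$ to be *conducting* and some to be *gates*. Everything else is *insulating*. Each gate has two distinguished coordinate directions, called east and north, and a parameter
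$$\theta\in[-2,-\tfrac12]\cup[\tfrac7{12},\tfrac34].$$
Its west, east and north neighbours must be conducting, and its other face neighbours must be insulating. A *wire* is a face-connected component of the conducting blocks.

A *state* $u$ assigns a number $u_B$ to each conducting block. Its *defect* is
$$D(u)=\sum_{B,B'\text{ sharing a face}}(u_B-u_{B'})^2+\sum_{\text{gates}}\bigl(u_{\rm N}-(1-\theta)u_{\rm W}-\theta u_{\rm E}\bigr)^2,$$
where N, W and E denote the neighbours of the gate. A state is *ideal* if $D(u)=0$.

A pattern defines a medium of contrast $\eta$ as follows. Conducting blocks have $\kappa=\eta I$, and the insulating part has $\kappa=I$. In a gate, give the cells east and north coordinates $|i|,|j|\le(s-1)/2$. For $d=3$, nothing depends on the third coordinate. The three *wedges*
$$\{2|j|<i\},\qquad\{2|j|<-i\},\qquad\{2|i|<j\}$$
have $\kappa=\eta I$, and each is counted as part of the wire to which it points. For (RT) only, the cells $(-1,-1)$ and $(0,-1)$ are added to the west wedge. The *core* cells, those with $(i,j)=(0,0)$, have
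$$\kappa=I+(\eta-1)\frac{tt^\intercal}{|t|^2},\qquad t=(-\theta,1)\ \text{for (RT)},\qquad t=(1-2\theta,1)\ \text{for (MP)},\tag{3.1}$$
where $t$ has third component zero if $d=3$. The remaining cells of the gate have $\kappa=I$. Cells of conducting blocks and wedges are called *permeable*.

### 3.2. A pattern that multiplies by a matrix

Our basic planar tile has $8\times8$ blocks. North is up, dots are insulating, letters are conducting, and digits are gates.

```
. X X X . . . .
. X . . . . . .
. X . Y Y Y Y .
. X . Y . . Y .
y 2 o 3 x . Y Y
y . o . x . . .
y y 1 x x . . .
. . . x . . . .
```

For $|\beta|\le1/4$, give gates 1, 2 and 3 the parameters $-2$, $-\frac12$ and $(2+\beta)/3$. The ideal states of the tile are then given by
$$o=3y-2x,\qquad X=x,\qquad Y=(1-\beta)y+\beta x.\tag{3.2}$$
When tiles are placed side by side, $X$ touches the wire $x$ of the tile to the north, and $Y$ touches the wire $y$ of the tile to the east. No other wires touch.

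Let $2k\le J$, and let $\mathsf G\in\mathbb R^{J\times k}$ satisfy $\|\mathsf G\|\le1/10$. Define $\Delta:\mathbb R^J\to\mathbb R^k$ by $(\Delta x)_j=x_{2j}-x_{2j-1}$, and put
$$\Gamma=\mathsf G\Delta,\qquad \mu_{ij}=1-\sum_{l>j}\Gamma_{il},\qquad\beta_{ij}=\Gamma_{ij}/\mu_{ij}.$$
Then $\|\Gamma\|\le1$, $|\mu_{ij}-1|\le1/10$ and $|\beta_{ij}|\le1/4$. Moreover $\mu_{ij}=1$ for $j=0$ and for $j\ge2k$.

The *crossbar* of $\mathsf G$ is the $J\times J$ array of tiles with parameter $\beta_{ij}$ in row $i$, counted from the south, and column $j$, counted from the west. Its west side is attached to a *ground*, which is a cube of $(8J)^d$ conducting blocks. If $\bar u$ is the mean of a state over the ground, the discrete Poincaré and trace inequalities give
$$\sum_{B\text{ in the ground}}(u_B-\bar u)^2\le CJ^2D(u),\qquad\sum_{B\text{ on its surface}}(u_B-\bar u)^2\le CJD(u).\tag{3.3}$$

Let $x^i_j$ and $y^j_i$ be the values of $u$ on the southernmost and the easternmost conducting block of tile $(i,j)$. Let $y_i^0$ be the value on a ground block touching the wire $y$ of tile $(i,1)$. The *input* is the vector $x=x^1$.

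**Lemma 3.1.** *For every state and every $j$ with $2k\le j\le J$,*
$$|y^j-y^0-\Gamma x|^2\le CJD',$$
*where $D'$ collects the terms of $D(u)$ that involve a block of the crossbar. Every $x$ is the input of an ideal state that vanishes on the ground and satisfies $|u|^2\le CJ|x|^2$.*

*Proof.* By (3.2),
$$x_j^{i+1}=x_j^i+r_{ij},\qquad \mu_{ij}y_i^j=\mu_{i,j-1}y_i^{j-1}+\Gamma_{ij}x_j^i+r'_{ij}.$$
Each error is a combination, with bounded coefficients, of boundedly many of the differences in $D'$. Hence $|r|^2+|r'|^2\le CD'$. Summation gives, for $j\ge2k$,
$$y_i^j-y_i^0-(\Gamma x)_i=\sum_{l<i}(\Gamma r_{l\,\cdot})_i+\sum_{l\le j}r'_{il}.$$
The vector on the right has norm at most $\sum_l|r_{l\,\cdot}|+\sum_l|r'_{\cdot\,l}|\le\sqrt J(|r|+|r'|)$.

In the ideal state with zero ground, $\mu_{ij}y_i^j=\sum_{l\le j}\Gamma_{il}x_l$. Thus $|y^j|\le C|x|$ for every $j$, and the last claim follows. ∎

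### 3.3. A pattern whose signals cannot be localized

**Lemma 3.2.** *There is an even integer $J_0\ge4$ with the following property. For every $k\ge1$ and $J=J_0k$, some $\mathsf G\in\mathbb R^{J\times k}$ with $\|\mathsf G\|\le1/10$ satisfies*
$$|\xi|\le40\,|(\mathsf G\xi)_S|\quad\text{for all }\xi\text{ and all sets }S\text{ of at least }J-k\text{ rows}.\tag{3.4}$$

*Proof.* The singular values of an $l\times k$ matrix of independent random signs lie within $C\sqrt k+t$ of $\sqrt l$, with probability at least $1-2e^{-ct^2}$ [21, Theorem 5.39]. Apply this with $t=\sqrt J/8$ to a $J\times k$ sign matrix and to its submatrices with $J-k$ rows. There are at most $(eJ_0)^{J/J_0}$ such submatrices. For large $J_0$, with positive probability the matrix has norm at most $2\sqrt J$ and all the submatrices have least singular value at least $\sqrt J/2$. Divide the matrix by $20\sqrt J$. ∎

With this $\mathsf G$ we define a *device* and its *signal* $\xi(u)$, which has $k^{d-1}$ entries.

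For $d=2$, the device is one crossbar with its ground, and $\xi(u)=\Delta x$.

For $d=3$, the device has two stages, each of $J$ crossbars that are one block thick. We use block coordinates.

* The first stage lies in $[1,8J]^3$. Its $l$-th crossbar has third coordinate $8l-4$, with east along the first axis and north along the second.
* The second stage lies in $[8J+1,16J]\times[1,8J]^2$. Its $i$-th crossbar has second coordinate $8i-4$, with east along the third axis and north along the first.

The crossbars of each stage share one ground. Row $i$ of the $l$-th crossbar of the first stage ends at input $l$ of the $i$-th crossbar of the second stage, and the two stages have no other contacts. Let $\mathsf X$ be the matrix whose $l$-th column is the input of the $l$-th crossbar of the first stage. We set $\xi(u)=\Delta\mathsf X\Delta^\intercal$.

In both dimensions the device, surrounded by an insulating layer, fits in a cube of side $25J$ blocks.

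**Lemma 3.3.** *Every $\xi$ is the signal of an ideal state with $|u|^2\le CJ|\xi|^2$. On the other hand, if a state is nonzero on at most $k^{d-1}J/2$ blocks, then $|\xi(u)|^2\le CJD(u)$.*

*Proof.* Since $\Delta\Delta^\intercal=2I$, the first claim follows from Lemma 3.1 with $x=\Delta^\intercal\xi/2$ or $\mathsf X=\Delta^\intercal\xi\Delta/4$.

For the second claim, let $\mathsf Z^j$ collect the values $y^j$ of the last stage. It is a vector if $d=2$, and a matrix with one row per crossbar if $d=3$. The state vanishes on at least half of each ground. The first inequality in (3.3) therefore gives $J^{d-1}\bar u^2\le CJD(u)$. By the second, the squares of all values $y_i^0$ sum to at most $CJD(u)$. Applying Lemma 3.1 to each stage, we obtain for $j>J/2$
$$|\mathsf Z^j-\mathsf G\xi|^2\le CJD(u)\quad(d=2),\qquad|\mathsf Z^j-\mathsf G\xi\mathsf G^\intercal|^2\le CJD(u)\quad(d=3).$$
For one of these $J/2$ indices, $\mathsf Z^j$ has at most $k^{d-1}$ nonzero entries.

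If $d=2$, apply (3.4) to the set of zero entries. If $d=3$, let $S$ be the set of rows of $\mathsf Z^j$ with at most $k$ nonzero entries. It omits at most $k$ rows. Applying (3.4) within each row in $S$ gives $\sum_{i\in S}|(\mathsf G\xi)_{i\,\cdot}|^2\le CJD(u)$. Applying (3.4) to each column of $\xi$ finishes the proof. ∎

## 4. Analysis

### 4.1. The lower bound

The first two lemmas compare a pattern with its medium. They hold on any box of cells that contains the pattern.

**Lemma 4.1.** *Let $u_B$ be the mean of a pressure $p$ over the conducting block $B$. Then*
$$D(u)+s^{-d}\sum_B\sum_{\tau\subset B}(p_\tau-u_B)^2\le\frac{C\log s}{\eta\,s^{d-2}}\,a(p).$$

*Proof.* Take the minimizing traces in (2.1). By (2.4), the sum of $E_\tau$ over the permeable cells is at most $Ca(p)/\eta$. The same bound follows for the sum of $[p]_e^2$ over faces between permeable cells. The Poincaré inequality on one block, and on two adjacent blocks, now bounds all terms except those of the gates.

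Fix a gate, and for $d=3$ fix one of its $s$ planar slices. Let $p_{\rm W},p_{\rm E},p_{\rm N}$ be the pressures in the cells next to the core cell $\tau$. We claim that
$$\eta\bigl(p_{\rm N}-(1-\theta)p_{\rm W}-\theta p_{\rm E}\bigr)^2\le C\sum_{\tau'}a_{\tau'},\tag{4.1}$$
where $\tau'$ runs over the $3\times3$ cells centred at $\tau$.

We have $\kappa_\tau\ge\eta\,tt^\intercal/|t|^2$. A trace shared with a permeable cell may be replaced by the pressure of that cell, at a cost covered by the right side of (4.1). For (RT), the two added cells also let us replace the south trace by $p_{\rm W}$. Then $t\cdot g$ becomes the expression in (4.1). For (MP), the values of $t\cdot g_z/2$ at a north-east and a north-west vertex become
$$r_1=(1-2\theta)(p_{\rm E}-p_\tau)+p_{\rm N}-p_\tau,\qquad r_2=(1-2\theta)(p_\tau-p_{\rm W})+p_{\rm N}-p_\tau .$$
They satisfy
$$(1-\theta)r_2-\theta r_1=(1-2\theta)\bigl(p_{\rm N}-(1-\theta)p_{\rm W}-\theta p_{\rm E}\bigr).$$
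Since $|1-2\theta|\ge1/6$, (4.1) follows.

Next consider the rectangles $\{2^l\le i<2^{l+1},\ 0\le2j<2^l\}$ for $1\le2^l\le(s-1)/2$, followed by the slice of the east block. They form a chain of $O(\log s)$ permeable rectangles with bounded overlap, starting at the cell $(1,0)$. Consecutive rectangles have comparable sides and meet along a segment of comparable length. By the planar Poincaré inequality, their means differ by at most $C(\sum[p]_e^2)^{1/2}$, with the sum taken inside their union.

By Cauchy–Schwarz, the squared difference between $p_{\rm E}$ and the mean over the slice of the east block is at most $C\log s\sum[p]_e^2$, with the sum taken along the chain. The same holds in the west and north. Insert these bounds in (4.1), average over the $s^{d-2}$ slices, and sum over the gates. ∎

**Lemma 4.2.** *For every ideal state $u$ there is a pressure $p$, equal to $u_B$ on each conducting block $B$, with*
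$$a(p)\le Cs^{d-2}\log s\,|u|^2,\qquad|p|^2\le Cs^d|u|^2 .$$

*Proof.* Measure distances from cell centres, in units of $h$. Let $\Sigma$ be the union of the $(d-2)$-dimensional faces of the blocks and the centre points ($d=2$) or centre lines ($d=3$) of the cores. Put $\delta(\tau)=1+\operatorname{dist}(\tau,\Sigma)$. Then $\delta\le Cs$, and in every block
$$\sum_\tau\delta(\tau)^{-2}\le Cs^{d-2}\log s.\tag{4.2}$$

Permeable cells $\tau,\tau'$ of different wires share no face, and their distance is at least $c_0\delta(\tau)$ for a constant $c_0\in(0,1]$. There are three cases.

* If their blocks are neither equal nor face neighbours, the distance is at least $\min\{s,\operatorname{dist}(\tau,\Sigma)\}$.
* If they lie in two wedges of one gate, the wedges are separated by a fixed angle, apart from boundedly many cells per slice at the tip.
* Otherwise one lies in a wedge and the other in a neighbouring block to which that wedge does not point. The distance is then at least $s/4$.

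For each wire $w$ put
$$\chi_w(\tau)=\max\Bigl\{0,\,1-\frac{\operatorname{dist}(\tau,w)}{c_0\,\delta(\tau)}\Bigr\}.$$
This function equals $1$ on $w$ and $0$ on the other wires. It vanishes farther than $Cs$ from $w$, and its jumps across the faces of $\tau$ are at most $C/\delta(\tau)$.

Let $p=\sum_wu_w\chi_w$, where $u_w$ is the value of $u$ on $w$. Give each face of a permeable cell the value of its wire. Give every other face the pressure of an adjacent cell. Permeable cells then have zero energy. Only boundedly many $\chi_w$ are nonzero on any block, so by (4.2) the cells with $\kappa=I$ have total energy at most $Cs^{d-2}\log s\,|u|^2$.

On a core cell, reset the pressure, and for $d=3$ the two faces normal to the third direction, to $(u_{\rm W}+u_{\rm E})/2$. For (MP), also reset the south traces to $u_{\rm W}+u_{\rm E}-u_{\rm N}$. The gate relation then gives $t\cdot g=0$ in (2.2), and $t\cdot g_z=0$ at every vertex in (2.3). In (2.2) we also have $(\kappa_\tau^{-1})_{ii}\ge1-t_i^2/|t|^2\ge c$. So the energy of a core cell and of its neighbours is bounded by $C$ times the sum of $u_w^2$ over nearby wires. Each gate has $s^{d-2}$ core cells, which proves the first bound. The second is clear from the definition of $p$. ∎

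We can now prove the main result.

**Theorem 4.3.** *Consider (RT) or (MP). There is $c>0$ with the following property. Let $H\le c$, $1\le L_\star\le c(H/h)^{d-1}$ and $\eta\ge1$, and put $\sigma=(H/h)L_\star^{-1/(d-1)}$. Then there is a medium of contrast $\eta$ such that every preconditioner of type $(H,L_\star,\nu)$ satisfies*
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\ \ge\ \frac{c\,\eta}{\min\{\nu,(H/h)^d\}\;L_\star^{2/(d-1)}\,\log^2\sigma}.$$
*In this medium, $\kappa\in\{I,\eta I\}$ outside a fraction $C\sigma^{-2}$ of the cells.*

*Proof.* **The medium.** Let $C_1^{d-1}=2(100J_0)^d$, $k=\lceil C_1L_\star^{1/(d-1)}\rceil$ and $J=J_0k$. For small $c$ we have $3k\le H/h$. Let $s$ be the least odd integer with $ks\ge H/h$. Then $s\ge3$, $ks\le2H/h$, and $s\le\sigma\le Cs$.

A device with its insulation has side at most $50J_0H$. For small $c$ we can therefore place at least $(100J_0H)^{-d}$ devices in $\Omega$. Let $\kappa$ be the resulting medium. Its core cells form a fraction at most $s^{-2}$ of all cells.

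Let $\Phi p\in\mathbb R^{\mathcal N}$ list the signals of the block means of $p$ in all devices. Then $\mathcal N\ge2L_\star H^{-d}$, and $\Phi$ annihilates constants. By Lemmas 3.3 and 4.2, every $\xi\in\mathbb R^{\mathcal N}$ equals $\Phi q$ for some $q$ with
$$a(q)\le\alpha_1|\xi|^2,\qquad\alpha_1=CJs^{d-2}\log s.\tag{4.3}$$

**Local pressures carry little signal.** Let $p$ be supported in at most $(H/h)^d\le(ks)^d$ cells, and let $u$ be its block means. At most $2k^d\le k^{d-1}J/2$ blocks have $p\ne0$ on more than half of their cells. On every other conducting block,
$$u_B^2\le2s^{-d}\sum_{\tau\subset B}(p_\tau-u_B)^2.$$
Replace these values $u_B$ by zero, and call the new state $\tilde u$. Lemma 4.1 bounds $|u-\tilde u|^2$, and hence $D(\tilde u)$, by $C\log s\,a(p)/(\eta s^{d-2})$. Applying Lemma 3.3 to $\tilde u$ in each device gives
$$|\Phi p|^2\le\alpha_2\,a(p),\qquad\alpha_2=\frac{CJ\log s}{\eta\,s^{d-2}}.\tag{4.4}$$

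We need the same bound for sums. For each of the $s^d$ positions $\iota$ in a block, define $\Phi_\iota$ like $\Phi$, with the cell value at position $\iota$ in place of the block mean. Then $\Phi$ is the average of the $\Phi_\iota$. By Lemma 4.1, (4.4) also holds for the average of $|\Phi_\iota p|^2$, after enlarging $C$. Each entry of $\Phi_\iota p$ involves at most four cells. Consequently, if $p_i$ is supported in $\omega_i$,
$$\Bigl|\Phi\sum_{i\ge1}p_i\Bigr|^2\le s^{-d}\sum_\iota\Bigl|\sum_{i\ge1}\Phi_\iota p_i\Bigr|^2\le4\nu\alpha_2\sum_{i\ge1}a(p_i).\tag{4.5}$$

**The condition number.** The space $\Xi=\ker(\mathsf T_0\Phi^\intercal)$ has dimension at least $\mathcal N/2$. Take a unit vector $\xi\in\Xi$, and put $\mathsf f=\Phi^\intercal\xi\in\operatorname{im}\mathsf A$ and $\zeta=\mathsf f\cdot\mathsf P^{-1}\mathsf f$. With $q$ from (4.3),
$$\zeta\ge\lambda_-\,\mathsf f\cdot\mathsf A^\dagger\mathsf f\ge\lambda_-\frac{(\mathsf f\cdot q)^2}{a(q)}\ge\frac{\lambda_-}{\alpha_1}.\tag{4.6}$$

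Put $p_i=\mathsf T_i\mathsf f$, so that $p_0=0$. Since $\|\mathsf A^{1/2}\mathsf T_i^{1/2}\|^2\le\lambda_+$, we have $a(p_i)\le\lambda_+\mathsf f\cdot\mathsf T_i\mathsf f$. By (4.5),
$$\zeta^2=\Bigl(\xi\cdot\Phi\sum_{i\ge1}p_i\Bigr)^2\le4\nu\alpha_2\lambda_+\zeta .$$
Together with (4.6), this gives $\lambda_+/\lambda_-\ge(4\nu\alpha_1\alpha_2)^{-1}$.

To obtain a bound free of $\nu$, sum (4.6) over an orthonormal basis of $\Xi$, and apply (4.4) to the columns of $\mathsf T_i^{1/2}$:
$$\frac{\mathcal N\lambda_-}{2\alpha_1}\le\sum_{i\ge1}\operatorname{tr}(\Phi\mathsf T_i\Phi^\intercal)\le\alpha_2\sum_{i\ge1}\operatorname{tr}(\mathsf A\mathsf T_i)\le\alpha_2n\lambda_+ .$$
Finally, $2n/\mathcal N\le(H/h)^d$ and $\alpha_1\alpha_2\le CL_\star^{2/(d-1)}\log^2\sigma/\eta$. ∎

The local terms in (2.5) may themselves be coarse solvers on intermediate levels. Taking $H=c$ and $L_\star=c(H/h)^{d-1}$ therefore gives a statement about any number of levels.

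**Corollary 4.4.** *For $h\le c$ and $\eta\ge1$ there is a medium of contrast $\eta$ with the following property. Let $\mathsf P^{-1}$ be a sum of symmetric positive semidefinite terms, with each cell in the support of at most $\nu$ of them. Then either the terms whose supports have volume greater than $c$ have total rank at least $c\,h^{1-d}$, or $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\ge c\,\eta h^2/\nu$.*

Thus the coarsest levels of a robust hierarchy must have, up to a constant, as many unknowns as a cross-section of the mesh.

**Remark 4.5.** Multiplicative corrections do not avoid the obstruction. Apply exact subspace corrections successively in the ranges of the $\mathsf T_i$, starting from the error $q=\mathsf A^\dagger\mathsf f$ with $\mathsf f$ as above. The energies of all corrections sum to at most $a(q)$, and coarse corrections are orthogonal to $\mathsf f$. By (4.5), $l$ sweeps change the pairing of the error with $\mathsf f$ by at most $(4\nu\alpha_2l\,a(q))^{1/2}$. This pairing starts at $a(q)\ge1/\alpha_1$. Hence at least $(16\nu\alpha_1\alpha_2)^{-1}$ sweeps are needed to halve the energy norm of the error.

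### 4.2. The matching upper bound

Let $1/H\ge4$ and $m=H/h$ be integers. Divide $\Omega$ into cubes $K_i$ of side $H$, and let $K_i^l$ be $K_i$ enlarged by $l$ layers of cells within $\Omega$. Let $V_i$ be the space of pairs $(p,\pi)$ that vanish on all cells outside $K_i^m$ and on the faces of those cells. The local matrix $\mathsf A_i$ is defined by restricting (2.1) to $V_i$. As in [24], we use
$$\mathsf P^{-1}=\mathsf R_0^\intercal(\mathsf R_0\mathsf A\mathsf R_0^\intercal)^\dagger\mathsf R_0+\sum_i\mathsf R_i^\intercal\mathsf A_i^{-1}\mathsf R_i .\tag{4.7}$$
Here $\mathsf R_i$ restricts to $K_i^m$, and the columns of $\mathsf R_0^\intercal$ are coarse functions, each supported in a single $K_i$. With at most $L_\star$ of them per cube, (4.7) is of type $(3H,3^dL_\star,3^d)$.

Fix an integer $1\le M\le m$, and put $\tilde a_\tau=a_\tau+\eta M^{-2}E_\tau$. We write $\tilde a_S$ for the sum of $\tilde a_\tau$ over a set $S$ of cells, and $\tilde a_i$ for $\tilde a_{K_i^m}$.

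The next lemma uses nested layers, as in [2, 4]. Imposing conditions on all layers at once would cost $M^d$ dimensions. Averaging over the layers reduces this to $M^{d-1}$.

**Lemma 4.6.** *Let $Z$ be the space of pairs on $K_i^m$ for which a prescribed set of unknowns vanishes. There is a subspace $Z'\subset Z$ of codimension at most $CM^{d-1}$, on which $\tilde a_i$ is definite, with the following property. For every $z\in Z'$, some $z^\sharp\in Z\cap V_i$ agrees with $z$ on the cells and faces of $K_i$ and satisfies $\tilde a_i(z^\sharp)\le C\tilde a_i(z)$.*

*Proof.* Let $r=\lfloor m/M\rfloor$, and let $S_l=K_i^{lr}\setminus K_i^{(l-1)r}$ for $1\le l\le M$. Put
$$\chi_l(x)=\min\bigl\{1,\max\{0,\,l-\operatorname{dist}_\infty(x,K_i)/(rh)\}\bigr\}.$$
We multiply pairs by the values of $\chi_l$ at cell and face centres. This preserves $Z$, and
$$E_\tau(\chi_lz)\le2E_\tau(z)+Cr^{-2}z_\tau^2 .$$
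Split each $S_l$ into at most $N_0\le CM^{d-1}$ boxes with sides between $r$ and $2r$ cells. If the pressure of $z$ has mean zero on each of them, the Poincaré inequality and (2.4) give
$$\tilde a_{S_l}(\chi_lz)\le C\eta\sum_{\tau\subset S_l}E_\tau(z)\le CM^2\,\tilde a_{S_l}(z).\tag{4.8}$$

Let $Q(z)$ be the least value of $\tilde a_i(z^\sharp)$ among all $z^\sharp\in Z\cap V_i$ that agree with $z$ on $K_i$. This is a quadratic form on $Z$. On the subspace of $Z$ with mean pressure zero, $\tilde a_i$ is an inner product. If that subspace has dimension less than $2N_0$, take $Z'=\{0\}$. Otherwise let $U$ be spanned by the eigenvectors of $Q$ for its $2N_0$ largest eigenvalues there, and let $Z'$ be the orthogonal complement of $U$. It suffices to bound the least eigenvalue of $Q$ on $U$.

Let $\Pi_l$ be the orthogonal projection of $U$ onto its elements with mean zero on the boxes of $S_l$, and put $\Pi=M^{-1}\sum_l\Pi_l$. Then $\operatorname{tr}\Pi\ge N_0$. For an orthonormal basis $\{z_j\}$ of $U$, it follows that
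$$\sum_j\tilde a_i(\Pi z_j)\ge\frac{(\operatorname{tr}\Pi)^2}{2N_0}\ge\frac{N_0}2.\tag{4.9}$$

The pair $M^{-1}\sum_l\chi_l\Pi_lz$ is admissible in the definition of $Q(\Pi z)$. On $S_l$ it equals $M^{-1}\chi_l\Pi_lz+M^{-1}\sum_{l'>l}\Pi_{l'}z$. Convexity and (4.8) give
$$Q(\Pi z)\le2\tilde a_i(z)+C\sum_l\tilde a_{S_l}(\Pi_lz).$$
Restricting a nonnegative form to a subspace does not increase its trace, so $\sum_j\tilde a_{S_l}(\Pi_lz_j)\le\sum_j\tilde a_{S_l}(z_j)$. The layers are disjoint, and hence $\sum_jQ(\Pi z_j)\le CN_0$. Comparison with (4.9) proves the lemma. ∎

**Theorem 4.7.** *Consider (RT) or (MP), with $1/H\ge4$ and $H/h$ integers, and let $L_\star\ge C$. For every medium of contrast $\eta$, one can choose at most $L_\star$ coarse functions in each $K_i$ so that (4.7) satisfies*
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le C\bigl(1+\eta L_\star^{-2/(d-1)}\bigr).$$
*If $L_\star\ge C(H/h)^{d-1}$, one can achieve $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le1+3^d$.*

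*Proof.* Each cell lies in at most $3^d$ subdomains, so $\lambda_+\le1+3^d$. By Cauchy–Schwarz, $\lambda_-\ge1/\Lambda$ whenever every $p$ splits as $p_0+\sum\mathsf R_i^\intercal p_i$, with $p_0$ coarse and
$$a(p_0)+\sum_ip_i\cdot\mathsf A_ip_i\le\Lambda\,a(p).\tag{4.10}$$
We obtain such splittings from the minimizing pair $(p,\pi)$ in (2.1).

For the last claim, take the pressures of the energy-minimizing extensions into $K_i$ of all traces on $\partial K_i$. They span a space of dimension at most $Cm^{d-1}$. The pair splits orthogonally into these extensions and pairs with zero traces on every $\partial K_i$. So $\Lambda=1$.

For the first claim, colour the cubes with $3^d$ colours so that the sets $K_i^m$ of one colour share no cell. We treat the colours in turn. To each treated cube $K_j$ we attach a space $X_j$ of pairs on $K_j$, independent of $p$, with $\dim X_j\le CM^{d-1}$. We maintain a remainder $z$, initially $(p,\pi)$, whose restriction to each treated cube lies in $X_j$.

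Let $K_i$ have the current colour. Let $Y$ be the space of pairs on $K_i^m$ whose restriction to each treated cube $K_j\subset K_i^m$ lies in $X_j$. Let $Z\subset Y$ consist of the pairs that vanish on these cubes. The space $Z'$ of Lemma 4.6 has codimension at most $CM^{d-1}$ in $Y$. Let $\Pi'$ be the $\tilde a_i$-orthogonal projection of $Y$ onto $Z'$, and let $X_i$ be the restriction of $(I-\Pi')Y$ to $K_i$.

Subtract $z_i=(\Pi'z)^\sharp\in V_i$ from $z$, for all cubes of the current colour. The new remainder lies in $X_i$ on $K_i$, and it is unchanged on the cubes treated earlier. Both its energy $\tilde a_\Omega$ and $\sum_i\tilde a_i(z_i)$ are at most $C\tilde a_\Omega(z)$.

After $3^d$ steps, the pressure of the remainder lies in the coarse space spanned by the pressure parts of the $X_i$. By (2.4),
$$a_\tau\le\tilde a_\tau\le C(1+\eta M^{-2})a_\tau,$$
so (4.10) holds with $\Lambda=C(1+\eta M^{-2})$. Choose $M=\lfloor(L_\star/C)^{1/(d-1)}\rfloor$ with $C$ large. If this exceeds $m$, the last claim applies instead. ∎

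### 4.3. Arbitrary solvers

The crossbar can also be used to invert a matrix.

**Theorem 4.8.** *Consider (MP) with $d=2$. Let $\mathsf F\in\mathbb R^{k\times k}$ satisfy $\|\mathsf F\|\le1/10$ and $\|\mathsf F^{-1}\|\le\gamma$, and let $\eta\ge Ck^2\gamma^2$. In $O(k^2)$ arithmetic operations one can write down a medium of contrast $\eta$ on $(144k)^2$ cells. There are linear maps $b\mapsto\mathsf f$ and $p\mapsto\xi$, each costing $O(k^2)$ operations, such that for $p^*=\mathsf A^\dagger\mathsf f$,*
$$a(p-p^*)\le\frac ck\,a(p^*)\quad\Longrightarrow\quad|\mathsf F\xi-b|\le\tfrac12|b|.$$

*Proof.* Take $s=3$ and $J=2k$. Obtain $\mathsf G$ and $\tilde b$ by appending $k$ zero rows to $\mathsf F$ and $b$. In a square of side $24J$ blocks, let $\Omega_1$ be the first $16J$ columns. It contains the ground and the crossbar of $\mathsf G$, and is otherwise insulating. The rest, $\Omega_2$, has $\kappa=\eta I$.

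The cells along the interface have scalar permeability. Therefore
$$a(p)=a_{\Omega_1}(p)+a_{\Omega_2}(p)+\sum_{e\text{ on the interface}}\kappa_e[p]_e^2,$$
where $a_{\Omega_1}$ and $a_{\Omega_2}$ are the forms (2.1) of the two parts, and jumps are taken west minus east. We have $\kappa_e=\eta$ on the set $\mathcal E_i$ of three faces at which row $i$ ends, and $\kappa_e\le2$ on the other faces. Define
$$\mathsf f\cdot p=\eta\sum_i\sum_{e\in\mathcal E_i}\tilde b_i[p]_e,\qquad\mathcal J(p)=a(p)-2\,\mathsf f\cdot p+3\eta|b|^2 .$$
Thus $\mathcal J$ is obtained from $a$ by replacing $[p]_e$ with $[p]_e-\tilde b_i$ on $\mathcal E_i$. It is nonnegative and is minimized by $p^*$. In particular $a(p^*)\le3\eta|b|^2$.

Take the ideal state of Lemma 3.1 with input $\Delta^\intercal\mathsf F^{-1}b/2$, for which $y^J=\tilde b$. Extend it to $\Omega_1$ by Lemma 4.2 and to $\Omega_2$ by zero. This shows that $\mathcal J(p^*)\le Ck\gamma^2|b|^2$. Under the hypothesis on $p$,
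$$\mathcal J(p)=\mathcal J(p^*)+a(p-p^*)\le\bigl(Ck\gamma^2+3c\,\eta/k\bigr)|b|^2 .$$

Let $\xi=\Delta x$, where $x$ is the input of the block means of $p$. Let $\bar u$ and $\bar p$ be the means of $p$ over the ground and over $\Omega_2$. Lemmas 3.1 and 4.1, together with the trace inequality on the ground and on $\Omega_2$, give
$$|y^J-\bar u\mathbf 1-\mathsf G\xi|^2+|y^J-\bar p\mathbf 1-\tilde b|^2\le Ck\,\mathcal J(p)/\eta .$$
Hence $|\mathsf G\xi-\tilde b+(\bar u-\bar p)\mathbf 1|^2\le Ck\,\mathcal J(p)/\eta$. Subtracting the last $k$ rows from the first $k$ removes the constant, and we obtain
$$|\mathsf F\xi-b|^2\le C\bigl(k^2\gamma^2/\eta+c\bigr)|b|^2 .$$
This is at most $|b|^2/4$ for suitable constants in the statement. ∎

Repeating the step on the residual reaches relative residual $\varepsilon$ after $\lceil\log_2(1/\varepsilon)\rceil$ Darcy solves on the same medium. Suppose that planar (MP) systems of polynomial contrast could be solved to inverse polynomial accuracy in $n^{\vartheta+o(1)}$ arithmetic operations, with $\vartheta\ge1$. Then polynomially conditioned dense systems could be solved to such accuracy in $k^{2\vartheta+o(1)}$ operations.

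If matrices can be multiplied in $O(k^\omega)$ operations with $\omega>2$, nested dissection [16] achieves $\vartheta=\omega/2$. Improving on it by any method would therefore give a dense solver with exponent below $\omega$.

## 5. Conclusion

For the two mixed schemes considered here, with full-tensor permeability, the best worst-case condition number of an additive two-level method with bounded overlap is $1+\eta L_\star^{-2/(d-1)}$, up to constants and a squared logarithm. This holds for $H\le c$ and $C\le L_\star\le c(H/h)^{d-1}$, and the logarithm is bounded at the upper end of this range. Independence of the contrast requires a coarse space as large as the skeleton of a cubic partition. In the worst case, then, adapting the subdomains to the medium gains at most a squared logarithm over cubes, whereas for diagonal permeability it removes the contrast altogether.

The constants in our construction are large, and the results do not describe typical geological media. The exact logarithmic factor remains open. So does the question of which monotone discretizations of full tensors keep local mass conservation while avoiding the obstruction.
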